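# Strong Uniform Consistency of the Frequency Polygon under Stability Alone: the Critical Bin Width and the Role of the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a covariance inequality for indicators of functions of independent random variables. We apply it to the Frequency Polygon of a non-anticipative process that is stable in the sense of Wu, with no regularity assumption on the noise. For bin widths $b_n\to0$, the estimator is strongly uniformly consistent for all such processes with a uniformly continuous marginal density if and only if $\liminf nb_n^3>0$. For $\beta$-Hölder densities, $0<\beta\le2$, its best uniform rate is $n^{-\beta/(3\beta+3)}$ when the origin of the bins is fixed. A random origin improves this to $n^{-\beta/(2\beta+3)}$, which is the minimax rate.

## 1. Introduction

The Frequency Polygon interpolates a histogram linearly between the midpoints of its bins. It costs little more than the histogram, and for independent data it converges as fast as a kernel estimator with a nonnegative kernel [15]. Its uniform consistency under strong mixing goes back to Carbon, Garel and Tran [3].

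Lardjane [12] replaced mixing by the stability condition of Wu [18]. He considers processes $X_n=\mu(\dots,\varepsilon_{n-2},\varepsilon_{n-1})+\varepsilon_n$ whose noise has a density in the Sobolev space $H^2(\mathbb R)$. He obtains strong uniform consistency when $b_n\to0$ and $nb_n/\log n\to\infty$, and the rate $(n^{-1}\log n)^{1/3}$ for $b_n=(n^{-1}\log n)^{1/3}$. The proof rests on an oscillation bound of Wu [19], which needs a regular conditional density.

The marginal density of a stable process can be very smooth even when the noise is discrete. We therefore ask what stability gives on its own, when regularity is imposed only on the density being estimated. The answer has three parts.

- Consistency holds for the whole class exactly when $\liminf nb_n^3>0$ (Theorem 3). The bin width of [12] thus remains consistent, and it is within a logarithmic factor of the smallest that does.
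- With a fixed origin, the Frequency Polygon misses the minimax rate by a power of $n$, however its bin width is chosen (Theorem 4).
- With a uniformly distributed origin, or with linear binning, it attains the minimax rate (Theorem 4).

Earlier results require either conditional regularity or faster decay of the dependence coefficients $\delta_k$. Phandoidaen and Richter [14] assume regular one-step conditional laws. El Machkouri [9] needs no conditional density for his $L^1$ bound on kernel estimators, but assumes $\sum k^{5/2}\delta_k<\infty$. Dedecker and Prieur [7] control conditional distribution functions by coupling, using only marginal regularity, and their coefficients lead to integrated risk bounds for histograms [6]. We borrow their idea. Their comparison loses a power of the coupling distance, however, so it does not give summable covariances under $\sum\delta_k<\infty$ alone.

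Our main tool, Theorem 1, avoids this loss. It also shows that stability and a bounded marginal density imply the central limit theorem in $L^2(\mathbb R)$ for the empirical distribution function, and a Kolmogorov distance of order $n^{-1/3}$ (Theorem 2). The latter order is sharp. The closest result we know is that of Bobkov and Götze [1], who obtained this order, with an extra logarithmic factor, for samples whose joint law satisfies a logarithmic Sobolev inequality.

**Notations.** The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathbb R$, and $|J|$ is the measure of $J$. For a distribution function $H$, we set $H^{-1}(v)=\inf\{x:H(x)\ge v\}$, so that $H^{-1}(v)\le x$ if and only if $v\le H(x)$. We write $u_n\asymp v_n$ if $u_n/v_n$ stays between two positive constants for large $n$.

## 2. Model and assumptions

Let $\{\varepsilon_n,\varepsilon_n',n\in\mathbb Z\}$ be independent and identically distributed, and let $\xi_n=(\dots,\varepsilon_{n-1},\varepsilon_n)$. We consider real processes $X_n=\Psi(\xi_n)$, with $\Psi$ measurable. We call the process *additive* if
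$$X_n=\mu(\xi_{n-1})+\varepsilon_n$$
with centred, square integrable noise. This is the model of [12]. Our positive results hold for general $\Psi$, and all our counterexamples are additive.

Let $X_k^*$ be obtained from $X_k$ by replacing $\varepsilon_0$ with $\varepsilon_0'$. Set $\delta_k=(\mathbb E(X_k-X_k^*)^2)^{1/2}$, so that $\delta_k=0$ for $k<0$. We use the following assumptions.

- $\mathcal A_1$: $\mathbb EX_0^2<\infty$.
- $\mathcal A_2$: $\Theta=\sum_{k\ge0}\delta_k<\infty$.
- $\mathcal A_3'$: $X_0$ has a density $f$ bounded by a constant $M$.

The first two are those of [12], and we call a process satisfying them *stable*. The third replaces the Sobolev condition on the noise. It holds whenever $X_0$ has a uniformly continuous density.

We denote by $F$ the distribution function of $X_0$ and by $F_n$ the empirical distribution function of $X_1,\dots,X_n$. We set $R_n=F_n-F$.

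For $0<\beta\le2$, let $\Sigma(\beta,L)$ be the set of densities $f\le L$ such that $|f(x)-f(y)|\le L|x-y|^\beta$ if $\beta\le1$, and $|f'(x)-f'(y)|\le L|x-y|^{\beta-1}$ if $\beta>1$.

## 3. The Frequency Polygon

We follow the operator viewpoint of [12], keeping track of the origin $a$ as well as the width $b$. For a bounded measurable function $u$, set
$$A_{b,a}u=\sum_{k\in\mathbb Z}\frac{u(a+kb+b)-u(a+kb)}{b}\,\mathbf 1_{]a+kb,\,a+kb+b]}.$$
Let $B_{b,a}u$ be the linear interpolation of the values of $A_{b,a}u$ at the midpoints of the bins. The Frequency Polygon is $g_{n,b,a}=B_{b,a}F_n$. We write $g_{n,b}$ when $a=0$, which is the choice made in [12].

We also use linear binning (see [11]). Let $\tilde B_bu$ be the linear interpolation of the values
$$\tilde B_bu(kb)=b^{-2}\int_0^b\big(u(kb+s)-u(kb-b+s)\big)\,ds,\qquad k\in\mathbb Z.$$
The estimator $\tilde g_{n,b}=\tilde B_bF_n$ satisfies $\tilde g_{n,b}(kb)=(nb)^{-1}\sum_{i\le n}(1-|X_i-kb|/b)_+$. Each observation is thus shared between two neighbouring nodes.

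**Proposition 1.**

*(i) $\|B_{b,a}u\|_\infty=\|A_{b,a}u\|_\infty\le2\|u\|_\infty/b$.*

*(ii) $b^{-1}\int_0^b\|B_{b,a}u\|_\infty^2\,da\le4b^{-3}\|u\|_2^2$ and $\|\tilde B_bu\|_\infty^2\le2b^{-3}\|u\|_2^2$.*

*(iii) Both $\|B_{b,a}F-f\|_\infty$ and $\|\tilde B_bF-f\|_\infty$ are at most $\sup_{|x-y|\le2b}|f(x)-f(y)|$. If $f\in\Sigma(\beta,L)$, they are at most $L(2b)^\beta$.*

**Proof.** Part (i) follows from the definitions. For the first bound in (ii), integrate $\|B_{b,a}u\|_\infty^2\le4b^{-2}\sum_ku(a+kb)^2$ over $a$. The second bound is the Cauchy–Schwarz inequality.

For (iii), each of $B_{b,a}F(x)$ and $\tilde B_bF(x)$ has the form $\mathbb Ef(x+T)$ with $|T|\le2b$. Moreover $\mathbb ET=0$, since linear interpolation reproduces affine functions. The bounds follow, using Taylor's formula when $\beta>1$. $\square$

## 4. A covariance inequality

For distribution functions with finite second moments, let
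$$\mathcal W(H,G)=\Big(\int_0^1(H^{-1}-G^{-1})^2\Big)^{1/2}.$$
This is the quadratic Wasserstein distance. In particular, $\mathcal W(H,G)^2\le\mathbb E(X-Y)^2$ whenever $X$ and $Y$ have distribution functions $H$ and $G$ (see [2]).

**Lemma 1.** *Let $F,G,H,G_0,G_1$ be distribution functions with finite second moments, and suppose that $F$ and $G$ are $M$-Lipschitz. Then*
$$\int|H-F|\,|G_0-G_1|\le M\,\mathcal W(G_0,G_1)\Big(\sqrt3\,\mathcal W(H,F)+\tfrac12\mathcal W(G_0,G)+\tfrac12\mathcal W(G_1,G)\Big).$$

No regularity is required of $H$, $G_0$ or $G_1$. Inequality (1) below is a one-dimensional form of the known comparison between $\mathcal W$ and a negative Sobolev norm (see [13]).

**Proof.** Put $u=H-F$. Let $D$ be the set of $(x,v)\in\mathbb R\times]0,1[$ for which exactly one of $v\le H(x)$ and $v\le F(x)$ holds. Its sections are the interval between $F(x)$ and $H(x)$, and the interval between $F^{-1}(v)$ and $H^{-1}(v)$. Since $v=F(F^{-1}(v))$,
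$$\|u\|_2^2=2\iint_D|v-F(x)|\,dv\,dx\le2M\iint_D|F^{-1}(v)-x|\,dx\,dv=M\,\mathcal W(H,F)^2.\tag{1}$$

Next, define $u^*(y)=\sup_x(|u(x)|-M|x-y|)$. Since $H$ is nondecreasing,
$$u(z)\ge u(x)-M(z-x)\qquad(z\ge x).\tag{2}$$
Suppose that $u^*(y)>t>0$, and choose $x$ such that $\ell=(|u(x)|-t)/M>|x-y|$. By (2), $|u|>t$ on $]x,x+\ell[$ if $u(x)>0$, and on $]x-\ell,x[$ if $u(x)<0$. So $y$ lies in the concentric triple of a connected component of the interior of $\{|u|>t\}$. Hence $|\{u^*>t\}|\le3|\{|u|>t\}|$ for all $t>0$. With (1), this gives
$$\int_0^1u^*(G^{-1}(v))^2\,dv\le M\|u^*\|_2^2\le3M^2\,\mathcal W(H,F)^2.\tag{3}$$

Finally, let $T_s=(1-s)G_0^{-1}+sG_1^{-1}$. Fubini's theorem on the region between the graphs of $G_0$ and $G_1$ yields
$$\int|u|\,|G_0-G_1|=\int_0^1\!\!\int_0^1|G_0^{-1}(v)-G_1^{-1}(v)|\,|u(T_s(v))|\,dv\,ds.$$
By the definition of $u^*$,
$$|u\circ T_s|\le u^*\circ G^{-1}+M(1-s)|G_0^{-1}-G^{-1}|+Ms|G_1^{-1}-G^{-1}|.$$
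Apply the Cauchy–Schwarz inequality in $v$, use (3), and integrate over $s$. $\square$

For $S\subset\mathbb Z$, let $\mathcal F_S=\sigma(\varepsilon_j,j\in S)$. If $X$ is a square integrable function of $(\varepsilon_j)$, let $X^S$ be obtained by replacing $\varepsilon_j$ with $\varepsilon_j'$ for all $j\in S$. Set
$$d_j(X)=\big(\mathbb E(X-X^{\{j\}})^2\big)^{1/2},\qquad\tau_S(X)=\Big(\sum_{j\in S}d_j(X)^2\Big)^{1/2}.$$
For finite $S$, the Efron–Stein inequality [17], applied conditionally on $\mathcal F_{\mathbb Z\setminus S}$, states that
$$\mathbb E(X-X^S)^2=2\,\mathbb E\operatorname{Var}(X\mid\mathcal F_{\mathbb Z\setminus S})\le\tau_S(X)^2.\tag{4}$$

**Theorem 1.** *Let $X$ and $Y$ be square integrable functions of $(\varepsilon_j)$, each with a density bounded by $M$. Then*
$$\int_{\mathbb R}\big|\operatorname{Cov}(\mathbf 1_{X\le x},\mathbf 1_{Y\le x})\big|\,dx\le32M\sum_{j\in\mathbb Z}d_j(X)\,d_j(Y).$$
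*More generally, for every $S\subset\mathbb Z$, the function*
$$c_S(x)=\operatorname{Cov}\big(\mathbb P(X\le x\mid\mathcal F_S),\,\mathbb P(Y\le x\mid\mathcal F_S)\big)$$
*satisfies $\|c_S\|_1\le32M\sum_{j\in S}d_j(X)\,d_j(Y)$.*

**Proof.** By martingale convergence and Fatou's lemma, we may assume that $S$ is finite. Since $c_\emptyset=0$, we shall remove the elements of $S$ block by block.

*Step 1: removing one block.* Let $I\subset S$, and let $F$ and $G$ be the distribution functions of $X$ and $Y$. Let $H$ and $G_0$ be their conditional distribution functions given $\mathcal F_S$. Let $G_1$ be obtained from $G_0$ by replacing $\varepsilon_j$ with $\varepsilon_j'$ for $j\in I$. Then $H$ and $G_1$ are conditionally independent given $\mathcal F_{S\setminus I}$, so
$$c_S(x)-c_{S\setminus I}(x)=\mathbb E\big[(H-F)(x)\,(G_0-G_1)(x)\big].$$

Given $\mathcal F_S$, the pair $(X,X^S)$ is a coupling of $H$ and $F$. Hence $\mathbb E\mathcal W(H,F)^2\le\tau_S(X)^2$ by (4). In the same way, $\mathbb E\mathcal W(G_1,G)^2=\mathbb E\mathcal W(G_0,G)^2\le\tau_S(Y)^2$. Given $(\varepsilon_j,\varepsilon_j')_{j\in S}$, the pair $(Y,Y^I)$ is a coupling of $G_0$ and $G_1$, so $\mathbb E\mathcal W(G_0,G_1)^2\le\tau_I(Y)^2$.

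Lemma 1 and the Cauchy–Schwarz inequality now bound $\|c_S-c_{S\setminus I}\|_1$ by $M\tau_I(Y)(\sqrt3\,\tau_S(X)+\tau_S(Y))$. By symmetry between $X$ and $Y$, for all finite $I\subset S$,
$$\|c_S-c_{S\setminus I}\|_1\le3M\min\big(\tau_I(X),\tau_I(Y)\big)\max\big(\tau_S(X),\tau_S(Y)\big).\tag{5}$$

*Step 2: choosing the blocks.* By (5), indices with $d_j(X)d_j(Y)=0$ can be removed at no cost. Assume this has been done. Relabel the elements of $S$ as $1,\dots,N$ so that $\rho_j=d_j(Y)/d_j(X)$ is nondecreasing. Set
$$s_j=\sum_{i=j}^Nd_i(X)^2,\qquad s_j'=\sum_{i=1}^jd_i(Y)^2,\qquad S_m=\{j:s_j\le4^m,\ s_j'\le4^m\}\quad(m\in\mathbb Z).$$
Then $S_m=S$ for large $m$, and $S_m=\emptyset$ for large $-m$. Both $\tau_{S_m}(X)$ and $\tau_{S_m}(Y)$ are at most $2^m$. We pass from $S_m$ to $S_{m-1}$ by removing first the indices in $I_m$ and then those in $I_m'$, where
$$I_m=\{j:4^{m-1}<s_j\le4^m\},\qquad I_m'=\{j:4^{m-1}<s_j'\le4^m\}.$$

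Put $s_{N+1}=0$. Define $\rho(t)=\rho_j$ for $t\in]s_{j+1},s_j]$, and $\rho(t)=0$ for $t>s_1$. This function is nonincreasing, and
$$\int_0^\infty\rho=\sum_{j\in S}d_j(X)\,d_j(Y).$$
For $j\in I_m$ we have $\rho_j=\rho(s_j)\le\rho(4^{m-1})$. Therefore
$$\tau_{I_m}(Y)\le\rho(4^{m-1})\,\tau_{I_m}(X)\le2^m\rho(4^{m-1}).$$
By (5), the removals of the first kind cost in total at most
$$3M\sum_m4^m\rho(4^{m-1})\le16M\sum_m\int_{4^{m-2}}^{4^{m-1}}\rho=16M\sum_{j\in S}d_j(X)\,d_j(Y).$$
Exchanging $X$ and $Y$ and reversing the labels gives the same bound for the removals of the second kind. $\square$

We return to a process satisfying $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3'$. Let $Z_k(x)=\mathbf 1_{X_k\le x}-F(x)$, so that $\mathbb E\|Z_k\|_2^2=\int F(1-F)<\infty$. Theorem 1, applied to $X_0$ and $X_k+y$, gives for all $k\in\mathbb Z$ and $y\in\mathbb R$
$$\big|\mathbb E\langle Z_0,Z_k(\cdot-y)\rangle\big|\le\gamma_k:=32M\sum_j\delta_j\delta_{j+k},\qquad\sum_{k\in\mathbb Z}\gamma_k=32M\Theta^2.\tag{6}$$

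**Theorem 2.** *Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3'$. Then, for every $n$,*
$$\mathbb E\|F_n-F\|_2^2\le\frac{32M\Theta^2}n,\qquad\mathbb E\|F_n-F\|_\infty^3\le\frac{96M^2\Theta^2}n.$$
*Moreover, $\sqrt n(F_n-F)$ converges in distribution in $L^2(\mathbb R)$ to a centred Gaussian element.*

Limit theorems of this kind are usually derived from martingale criteria [4, 5]. Checking such criteria through the identity $\|\mathbf 1_{X_k\le\cdot}-\mathbf 1_{X_k^*\le\cdot}\|_2^2=|X_k-X_k^*|$ leads to the stronger condition $\sum\delta_k^{1/2}<\infty$.

**Proof.** The first bound follows from (6). The function $R_n$ satisfies (2), so for every $x$
$$\|R_n\|_2^2\ge\int_0^\infty(|R_n(x)|-Ms)_+^2\,ds=\frac{|R_n(x)|^3}{3M}.$$
This gives the second bound.

Let $Z_k^{(m)}=\mathbb E(Z_k\mid\varepsilon_{k-m},\dots,\varepsilon_k)$. With $X=X_0$ and $Y=X_k$, independence gives
$$\mathbb E\big\langle\mathbb E(Z_0\mid\mathcal F_S),\mathbb E(Z_k\mid\mathcal F_{S'})\big\rangle=\int c_{S\cap S'}.$$
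By Theorem 1, this is at most $\gamma_k$ in absolute value. Consequently,
$$\sup_n\mathbb E\Big\|\frac1{\sqrt n}\sum_{k=1}^n(Z_k-Z_k^{(m)})\Big\|_2^2\le\sum_{k\in\mathbb Z}\min\big(4\gamma_k,\ \mathbb E\|Z_0-Z_0^{(m)}\|_2^2\big),$$
which tends to $0$ as $m\to\infty$.

For fixed $m$, the sequence $(Z_k^{(m)})$ is stationary, centred, square integrable and $m$-dependent in a separable Hilbert space. It therefore satisfies the central limit theorem. By the uniform approximation above, the laws of $\sqrt nR_n$ form a Cauchy sequence for the Prokhorov metric. Their limit is a limit of centred Gaussian laws, hence is centred Gaussian. $\square$

## 5. A family of stable processes

All our lower bounds come from one construction. A slowly varying factor moves the observations that fall in a window of length about $h$ by a distance about $h$. This is a perturbation of size $h^{3/2}$ in quadratic mean. Making it persist for $n$ steps adds about $(nh^3)^{1/2}$ to $\Theta$.

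Let $\mathbb P(\varepsilon_k=1)=\mathbb P(\varepsilon_k=-1)=1/2$ and $\psi(s)=\max(-1,\min(s,1))$. Set
$$U_k=\sum_{j\ge1}2^{-j}\,\frac{1+\varepsilon_{k-2j}}2,\qquad V_k^{(m)}=\psi\Big(\frac1{\sqrt m}\sum_{j=1}^m\varepsilon_{k-2j+1}\Big).$$
For each $k$, the variables $\varepsilon_k$, $U_k$ and $(V_k^{(m)})_{m\ge1}$ are independent. The variable $U_k$ is uniform on $[0,1]$, and $\mathbb EV_k^{(m)}=0$.

The construction has the following parameters:

- a density $q\le1$ supported in $[-1,1]$, with $q\ge1/4$ on $[-1/2,1/2]$ and with distribution function $Q$;
- at most countably many disjoint open intervals $J_i\subset[-1/2,1/2]$;
- for each $i$, an integer $m_i\ge1$ and a $\frac18$-Lipschitz function $\Phi_i$ vanishing outside $J_i$.

For $w=(w_i)$ with $|w_i|\le1$, the function $Q_w=Q+\sum_iw_i\Phi_i$ is a distribution function whose density is at least $1/8$ on $[-1/2,1/2]$. Put $w(k)=(V_k^{(m_i)})_i$, and define the bounded additive process
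$$X_k=Q_{w(k)}^{-1}(U_k)-1+\varepsilon_k.\tag{7}$$
The *tent* with centre $x_0$ and radius $h$ is the function $\frac18(h-|x-x_0|)_+$, with interval $]x_0-h,x_0+h[$.

**Proposition 2.**

*(i) The process (7) has marginal density $f(x)=\frac12(q(x)+q(x+2))$, and*
$$\Theta\le9+16\sum_i(m_i|J_i|)^{1/2}\|\Phi_i\|_\infty.$$
*A tent of radius $h$ contributes at most $3(m_ih^3)^{1/2}$ to this bound.*

*(ii) There are events $E_n$, not depending on the parameters, such that $\liminf\mathbb P(E_n)>0$ and the following statements hold on $E_n$.*

*(a) $V_k^{(n)}=1$ for $1\le k\le n$.*

*(b) Suppose that $m_i=n$ and that $\Phi_i$ is a tent with centre $x_0$ and radius $h\ge n^{-2/5}$. Let $b>0$ be such that $x_0\in b\mathbb Z$ and $[x_0,x_0+h+b]$ meets no $J_l$ with $l\ne i$. Then, on some bin contained in $[x_0,x_0+h+b]$,*
$$|A_{b,0}R_n|\ge\frac h{32(h+b)}.$$

**Proof.** (i) The distribution function of $Q_{w(k)}^{-1}(U_k)$ is $\mathbb EQ_{w(k)}=Q$, which gives $f$. Clearly $\delta_0=\sqrt2$.

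Resampling $\varepsilon_{k-2j}$ leaves $w(k)$ unchanged and keeps $U_k$ in the same dyadic interval of length $2^{1-j}$. The oscillations of the monotone function $Q_{w(k)}^{-1}$ over these intervals sum to at most $2$. Hence $\delta_{2j}^2\le4\cdot2^{1-j}$, and $\sum_{j\ge0}\delta_{2j}\le9$.

Resampling $\varepsilon_{k-2j+1}$ leaves $U_k$ unchanged and moves $w_i(k)$ by at most $2m_i^{-1/2}\mathbf 1_{j\le m_i}$. If $v\notin\bigcup_iQ(J_i)$, then $Q_w^{-1}(v)$ does not depend on $w$. If $v\in Q(J_i)$, it is the solution $x\in J_i$ of $Q(x)+w_i\Phi_i(x)=v$. The left side has slope at least $1/8$, so this solution is $8\|\Phi_i\|_\infty$-Lipschitz in $w_i$. Since $|Q(J_i)|\le|J_i|$, we obtain
$$\delta_{2j-1}\le16\sum_im_i^{-1/2}\mathbf 1_{j\le m_i}\,|J_i|^{1/2}\|\Phi_i\|_\infty.$$
Summing over $j$ proves (i).

(ii) Let $E_n'$ be the event in (a). Consider the indices $1\le k\le n$ of one parity. The sums $\sum_{j=1}^n\varepsilon_{k-2j+1}$ have at least $n/2$ terms in common. Each of them equals this common part plus a partial sum of each of two random walks with at most $n/2$ steps. The common part and the two walks are independent.

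By Kolmogorov's inequality, each walk stays above $-\sqrt n$ with probability at least $1/2$. By the central limit theorem, the common part exceeds $3\sqrt n$ with probability bounded away from $0$ for large $n$. When all three events occur, every sum is at least $\sqrt n$. The two parities involve disjoint innovations, so $\liminf\mathbb P(E_n')>0$.

Let $e_n$ be the Kolmogorov distance between the empirical law of $U_3,\dots,U_{n+2}$ and the uniform law. Truncating the series defining $U_k$ after $\ell=\lceil\log_2n\rceil$ terms changes it by at most $1/n$. The truncated variables are i.i.d. along each residue class modulo $2\ell$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied in each class, gives $\mathbb Ee_n=O(\sqrt{\ell/n})$. Thus the events
$$E_n=E_n'\cap\{e_n\le n^{-2/5}/64\}$$
satisfy $\liminf\mathbb P(E_n)>0$.

It remains to prove (b). Let $x\in[x_0,x_0+h+b]$ and $v=Q(x)+\Phi_i(x)$. Since $U_{k+2}=(1+\varepsilon_k)/4+U_k/2$, on $E_n$ we have, for $1\le k\le n$,
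$$X_k>x\iff(\varepsilon_k=1\text{ and }U_k>v)\iff U_{k+2}>(1+v)/2.$$
As $1-F(x)=(1-Q(x))/2$, it follows that
$$|R_n(x)-\Phi_i(x)/2|\le e_n\le h/64.\tag{8}$$
Let $N=\lceil h/b\rceil$. By (8), $R_n(x_0)-R_n(x_0+Nb)\ge h/16-h/32=h/32$. Since $Nb\le h+b$, one of these $N$ bins has the required property. $\square$

## 6. Strong uniform consistency

Theorem 2 and Proposition 1 already give convergence in probability when $nb_n^3\to\infty$. To obtain almost sure convergence down to the critical width, we use the fact that different sample sizes probe $R_n$ at different frequencies. The following result takes the place of the oscillation bound of [19].

**Proposition 3.** *Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3'$. Almost surely, for every $\kappa>0$,*
$$\sup_{x\in\mathbb R}\ \sup_{b\ge\kappa n^{-1/3}}\frac{|R_n(x+b)-R_n(x)|}b\longrightarrow0.$$

**Proof.** Fix $\lambda\in]1,2]$ and $\eta>0$. Set $n_i=\lceil\lambda^i\rceil$ and $t_i=\eta^2\lambda^{-2i/3}$. Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and let
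$$D_i=\|R_{n_i}*\varphi_{2t_i}'\|_\infty.$$

*Step 1: $D_i\to0$ almost surely.* Put
$$\Gamma_k(t)=\mathbb E\langle Z_0*\varphi_t,Z_k*\varphi_t\rangle=\int\varphi_{2t}(y)\,\mathbb E\langle Z_0,Z_k(\cdot-y)\rangle\,dy.$$
By (6), $|\Gamma_k(t)|\le\gamma_k$. By stationarity,
$$n\,\mathbb E\|R_n*\varphi_t\|_2^2=\sum_k(1-|k|/n)_+\,\Gamma_k(t).$$
For $0<s<t$ we have $(t-s)\theta^2e^{-t\theta^2}\le e^{-s\theta^2}-e^{-t\theta^2}$. Plancherel's theorem therefore gives
$$(t-s)\|R_n*\varphi_t'\|_2^2\le\|R_n*\varphi_s\|_2^2-\|R_n*\varphi_t\|_2^2.$$
Hence, for every $N$,
$$\sum_{i=0}^Nn_i(t_i-t_{i+1})\,\mathbb E\|R_{n_i}*\varphi_{t_i}'\|_2^2\le\sum_k\sum_{i=0}^N\Big(1-\frac{|k|}{n_i}\Big)_+\big(\Gamma_k(t_{i+1})-\Gamma_k(t_i)\big)\le2\sum_k\gamma_k.$$
The last inequality is a summation by parts: for fixed $k$, the weights lie in $[0,1]$ and are nondecreasing in $i$.

Since $\varphi_{2t}'=\varphi_t'*\varphi_t$, the Cauchy–Schwarz inequality gives
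$$D_i^2\le(4\pi t_i)^{-1/2}\|R_{n_i}*\varphi_{t_i}'\|_2^2.$$
Moreover, $n_i(t_i-t_{i+1})\,t_i^{1/2}\ge(1-\lambda^{-2/3})\eta^3$. Thus $\sum_i\mathbb ED_i^2<\infty$, which proves the claim.

*Step 2: removing the smoothing.* Let $\sigma_i=\sqrt{2t_i}$. For every $x$,
$$\int\varphi_{2t_i}(x-y)\,dF_{n_i}(y)=F_{n_i}*\varphi_{2t_i}'(x)\le M+D_i.$$
As $\varphi_1(1)>1/5$, every closed interval of length $2\sigma_i$ has empirical mass at most $5(M+D_i)\sigma_i$. So
$$|F_{n_i}(x+y)-F_{n_i}(x)|\le5(M+D_i)(\sigma_i+|y|/2),$$
and $\|F_{n_i}-F_{n_i}*\varphi_{2t_i}\|_\infty\le8(M+D_i)\sigma_i$. We also have $\|F-F*\varphi_{2t_i}\|_\infty\le M\sigma_i$. Since $R_{n_i}*\varphi_{2t_i}$ is $D_i$-Lipschitz, for all $x$ and all $b>0$,
$$|R_{n_i}(x+b)-R_{n_i}(x)|\le bD_i+18(M+D_i)\sigma_i.\tag{9}$$

*Step 3: intermediate sample sizes.* We use monotonicity, as in Etemadi's proof of the strong law [10]. Let $n_i\le n<n_{i+1}$ and $b\ge\kappa n^{-1/3}$. Then $n<\lambda^{i+1}$, so $\sigma_{i+1}\le\sigma_i\le2\eta b/\kappa$. Write $\Delta u=u(x+b)-u(x)$. The count $n\Delta F_n$ is nondecreasing in $n$, hence
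$$\frac{n_i}{n_{i+1}}\,\Delta F_{n_i}\le\Delta F_n\le\frac{n_{i+1}}{n_i}\,\Delta F_{n_{i+1}}.$$
We have $\Delta F\le Mb$ and $n_{i+1}/n_i\to\lambda$. With (9) and Step 1, this gives, almost surely and for every $\kappa>0$,
$$\limsup_n\ \sup_x\ \sup_{b\ge\kappa n^{-1/3}}\frac{|\Delta R_n|}b\le(\lambda-1)M+\frac{72M\eta}\kappa.$$
Let $\lambda\downarrow1$ and $\eta\downarrow0$ along sequences. $\square$

We can now state the main result.

**Theorem 3.** *Let $(b_n)$ be a positive sequence tending to $0$.*

*(i) Suppose that $\liminf nb_n^3>0$. Then, for every stable process with a uniformly continuous marginal density $f$,*
$$\sup_{a\in\mathbb R}\|g_{n,b_n,a}-f\|_\infty\longrightarrow0\quad\text{almost surely}.$$
*The same holds for random widths that satisfy the two conditions almost surely.*

*(ii) Suppose that $\liminf nb_n^3=0$. Then there is a bounded, additive, stable process with a $C^\infty$ marginal density $f$ such that $\|g_{n,b_n}-f\|_\infty$ does not tend to $0$ in probability.*

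*(iii) More generally, let $0<r_n\le1$ satisfy $\liminf n(r_nb_n)^3=0$. Then there is such a process with*
$$\limsup_n\mathbb P\big(\|g_{n,b_n}-f\|_\infty\ge r_n/64\big)>0.$$

**Proof.** (i) By Proposition 1, for every $a$,
$$\|g_{n,b_n,a}-f\|_\infty\le\sup_x\frac{|R_n(x+b_n)-R_n(x)|}{b_n}+\sup_{|x-y|\le2b_n}|f(x)-f(y)|.$$
The first term tends to $0$ by Proposition 3, and the second by uniform continuity.

Part (ii) is the case $r_n=1$ of (iii), which we now prove. Fix a $C^\infty$ density $q_0\le1$, supported in $[-1,1]$ and equal to $1/2$ on $[-1/2,1/2]$. The sequence $h(n)=\max(r_nb_n,n^{-2/5})$ tends to $0$, and $\liminf nh(n)^3=0$. We can therefore choose $m_1<m_2<\cdots$ such that $h_i=h(m_i)$ satisfies
$$m_ih_i^3\le4^{-i},\qquad h_i+b_{m_i}\le2^{-i-3}.$$
Next choose $x_i\in b_{m_i}\mathbb Z$ with $[x_i-h_i,\,x_i+h_i+b_{m_i}]\subset\,]2^{-i-1},2^{-i}[$.

Consider the process (7) with $q=q_0$ and with $\Phi_i$ the tent of centre $x_i$ and radius $h_i$. By Proposition 2(i), it is stable, and its marginal density $f$ is $C^\infty$ and constant on $[-1/2,1/2]$. At the midpoint of a bin contained in this interval, $g_{n,b}-f$ equals $A_{b,0}R_n$. So, for $n=m_i$, Proposition 2(ii) gives on $E_n$
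$$\|g_{n,b_n}-f\|_\infty\ge\frac{h_i}{32(h_i+b_n)}\ge\frac{r_n}{32(1+r_n)}\ge\frac{r_n}{64}.\qquad\square$$

For the width $b_n=(n^{-1}\log n)^{1/3}$ of [12], consistency thus survives without any regularity of the noise. The rate does not, since (iii) applies to any $r_n=o((\log n)^{-1/3})$. Conversely, Theorem 2 and Proposition 1 show that the expected error is $O((\log n)^{-1/3})$ when $f$ is Lipschitz.

## 7. Rates of uniform convergence

Let $\mathcal P(\beta,L)$ be the class of stable processes with $\Theta\le L$ and $f\in\Sigma(\beta,L)$. For a possibly randomized estimator $\hat f_n$ based on $X_1,\dots,X_n$, set
$$\mathcal R(\hat f_n)=\sup_{\mathcal P(\beta,L)}\mathbb E\|\hat f_n-f\|_\infty.$$

**Theorem 4.** *Let $0<\beta\le2$. There is a constant $L_0(\beta)$ such that the following holds for $L\ge L_0(\beta)$.*

*(i) With the infimum taken over all bin widths $\hat b$, possibly data-driven,*
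$$\inf_{\hat b}\mathcal R(g_{n,\hat b})\asymp n^{-\beta/(3\beta+3)}.$$
*This order is attained by $b=n^{-1/(3\beta+3)}$.*

*(ii) Let $b=n^{-1/(2\beta+3)}$, and let $a$ be uniform on $[0,b]$ and independent of the sample. With the infimum taken over all estimators,*
$$\mathcal R(g_{n,b,a})\asymp\mathcal R(\tilde g_{n,b})\asymp\inf_{\hat f_n}\mathcal R(\hat f_n)\asymp n^{-\beta/(2\beta+3)}.$$

*Both statements remain true if the class is restricted to additive processes.*

**Proof.** *Upper bounds.* By Proposition 1 and Theorem 2,
$$\mathcal R(g_{n,b})\le L(2b)^\beta+2\Big(\frac{96L^4}{nb^3}\Big)^{1/3},$$
$$\max\big(\mathcal R(g_{n,b,a}),\mathcal R(\tilde g_{n,b})\big)\le L(2b)^\beta+2\Big(\frac{32L^3}{nb^3}\Big)^{1/2}.$$
The stated widths give the stated orders.

*Lower bound in (i).* Choose a density $q\le1$, supported in $[-1,1]$ and $C^\infty$ away from $0$, such that $q(x)=\frac12-\frac14|x|^\beta$ on $[-1/2,1/2]$. For $n\ge8$, consider (7) with $m_1=n$ and a single tent, of centre $0$ and radius $h=n^{-1/3}$. Then $\Theta\le12$, so the process lies in $\mathcal P(\beta,L)$ if $L_0(\beta)$ is large enough.

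Let $b>0$ be arbitrary, and put $\mathcal E=\|g_{n,b}-f\|_\infty$ and $s=\min(b,1)/2$. The function $g_{n,b}$ is affine on $[-s,s]$, whereas $f(0)-\frac12(f(s)+f(-s))=s^\beta/8$. Therefore
$$\mathcal E\ge s^\beta/16\ge\min(b,1)^\beta/64.\tag{10}$$
If $b\le1$, Propositions 1 and 2 together with (10) give, on $E_n$,
$$\frac h{32(h+b)}\le\|B_{b,0}R_n\|_\infty\le\mathcal E+L(2b)^\beta\le(1+256L)\,\mathcal E.\tag{11}$$
Use (10) if $b\ge h^{1/(\beta+1)}$, and (11) otherwise. On $E_n$, simultaneously for all $b>0$, we get
$$\mathcal E\ge\frac{h^{\beta/(\beta+1)}}{64(1+256L)}.$$
Since $h=n^{-1/3}$ and $\liminf\mathbb P(E_n)>0$, this proves (i).

*Lower bound in (ii).* Fix a $C^\infty$ function $\phi$ supported in $[-1,1]$ with $\|\phi'\|_\infty=\phi'(0)=1/8$. For large $n$, let
$$h=n^{-1/(2\beta+3)},\qquad\Phi(x)=h^{\beta+1}\phi(x/h).$$
With $q_0$ as in the proof of Theorem 3, we build two processes (7) from the same innovations. The first has $q=q_0$ and the single perturbation $\Phi$, with $J_1=]-h,h[$ and $m_1=n$. The second has $q=q_0+\Phi'$ and no perturbation.

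For both processes, $\Theta\le9+3(nh^{2\beta+3})^{1/2}=12$. The Hölder seminorm of order $\beta$ of $\Phi'$ does not depend on $h$. Hence both lie in $\mathcal P(\beta,L)$ if $L_0(\beta)$ is large enough.

Their marginal densities $f^{(1)}$ and $f^{(2)}$ differ by $h^\beta/16$ at $0$. Yet the two samples coincide on $E_n$, by Proposition 2(ii)(a). Run any estimator on both samples, with the same auxiliary randomness. On $E_n$ it returns the same function $\hat f_n$, and
$$\|\hat f_n-f^{(1)}\|_\infty+\|\hat f_n-f^{(2)}\|_\infty\ge h^\beta/16.$$
Thus $\mathcal R(\hat f_n)\ge\mathbb P(E_n)\,h^\beta/32$. $\square$

For Lipschitz densities, the rate is $n^{-1/6}$ with a fixed origin and $n^{-1/5}$ with a random one. For $\beta=2$, the two rates are $n^{-2/9}$ and $n^{-2/7}$.

Averaging $g_{n,b,a}$ over $a$, in the spirit of [16], produces a kernel estimator. By Jensen's inequality it also attains the minimax rate. So under stability alone the ordinary Frequency Polygon no longer matches kernel estimators.

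The process used for (i) also shows that the second bound of Theorem 2 has the right order. Indeed, (8) gives $R_n(0)\ge n^{-1/3}/32$ on $E_n$.

## 8. Examples

### 8.1 Linear models with discrete noise

Let $X_n=\sum_{k\ge0}(k+1)^{-\alpha}\varepsilon_{n-k}$, where $\alpha>1$ and the $\varepsilon_k$ are symmetric signs. Then $\delta_k=\sqrt2\,(k+1)^{-\alpha}$, so the process is stable.

Since $0\le\cos s\le e^{-s^2/2}$ for $|s|\le1$, the characteristic function of $X_0$ is at most $\exp(-c|t|^{1/\alpha})$ in modulus for $|t|\ge1$, with some $c>0$. Hence $f$ has bounded derivatives of all orders. Theorem 2, Theorem 3(i) and the upper bounds of Theorem 4 therefore apply.

The conditional law of $X_n$ given $\xi_{n-1}$ consists of two atoms, so the results of [12, 19] do not apply. The condition of [9] would require $\alpha>7/2$.

### 8.2 Nonlinear autoregressive models of infinite order

Let $X_n=r(X_{n-1},X_{n-2},\dots)+\varepsilon_n$, where the noise is centred with variance $\sigma^2$ and
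$$|r(x)-r(y)|\le\sum_{j\ge1}\alpha_j|x_j-y_j|,\qquad\alpha=\sum_{j\ge1}\alpha_j<1.$$
This equation has a square integrable, non-anticipative stationary solution [8]. For $k\ge1$ we have $\delta_k\le\sum_{j=1}^k\alpha_j\delta_{k-j}$, so $\Theta\le\sqrt2\,\sigma/(1-\alpha)$.

Assumption $\mathcal A_3'$ holds if the noise has a bounded density. This covers uniform and centred exponential noise, whose densities are not in $H^2(\mathbb R)$. Theorem 2 and Proposition 3 then apply with no condition on the rate of decay of $(\alpha_j)$. Whatever the law of the noise, Theorem 3(i) applies as soon as the stationary law has a uniformly continuous density.

## References

[1] S. G. Bobkov, F. Götze, Concentration of empirical distribution functions with applications to non-i.i.d. models, *Bernoulli* 16 (2010).

[2] S. G. Bobkov, M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, *Mem. Amer. Math. Soc.* 261 (2019).

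[3] M. Carbon, B. Garel, L. T. Tran, Frequency polygons for weakly dependent processes, *Statist. Probab. Lett.* 33 (1997).

[4] C. Cuny, A compact LIL for martingales in 2-smooth Banach spaces with applications, *Bernoulli* 21 (2015).

[5] J. Dedecker, F. Merlevède, The conditional central limit theorem in Hilbert spaces, *Stochastic Process. Appl.* 108 (2003).

[6] J. Dedecker, F. Merlevède, Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Stat.* 11 (2017).

[7] J. Dedecker, C. Prieur, New dependence coefficients. Examples and applications to statistics, *Probab. Theory Related Fields* 132 (2005).

[8] P. Doukhan, O. Wintenberger, Weakly dependent chains with infinite memory, *Stochastic Process. Appl.* 118 (2008).

[9] M. El Machkouri, Kernel density estimation for stationary random fields, arXiv:1109.2694.

[10] N. Etemadi, An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* 55 (1981).

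[11] M. C. Jones, Discretized and interpolated kernel density estimates, *J. Amer. Statist. Assoc.* 84 (1989).

[12] S. Lardjane, Strong uniform consistency of the frequency polygon density estimator for stable non-anticipative stochastic processes, arXiv preprint (2022).

[13] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, *ESAIM Control Optim. Calc. Var.* 24 (2018).

[14] N. Phandoidaen, S. Richter, Empirical process theory for nonsmooth functions under functional dependence, arXiv:2108.08512.

[15] D. W. Scott, Frequency polygons: theory and application, *J. Amer. Statist. Assoc.* 80 (1985).

[16] D. W. Scott, Averaged shifted histograms: effective nonparametric density estimators in several dimensions, *Ann. Statist.* 13 (1985).

[17] J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.* 14 (1986).

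[18] W. B. Wu, Nonlinear system theory: another look at dependence, *Proc. Natl. Acad. Sci. USA* 102 (2005).

[19] W. B. Wu, Oscillations of empirical distribution functions under dependence, in *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51 (2006).
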